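\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[equation]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pz}{\mathbf{P}}
\newcommand{\Ez}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\Tc}{\mathcal{T}_c}
\newcommand{\Nkn}{N^k_n}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

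\title[The order of limits]{The order of limits in the large deviation
approach to optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal transport costs are large deviation rate functions for $n$
independent particles with noise level $1/k$, when first $n$ and then $k$
tends to infinity. We ask whether the order of these limits matters, and show
that it changes the next term. After factoring out the transport cost, we
prove a large deviation principle with speed $n$ in every joint regime, for
almost every independent sample of initial positions. Its rate function
contains one half of the entropy if $k\ll n^{2/d}$ and the whole entropy if
$k\gg n^{2/d}$. At the critical scale it is given by a crossover function of
one variable, which depends on the dimension but not on the noise, the cost
or the marginals. No regularity of the target measure is assumed.
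\end{abstract}

\maketitle

\section{Introduction}

This paper computes the term that follows the transport cost in the large
deviations of independent particles, when their number grows and their noise
vanishes at the same time.

\subsection{A doubly indexed particle system}
Start $n$ particles from points $z_1,\dots,z_n$ of $\Rd$ whose empirical
measure $\mu_n$ tends to $\mu$. Move them to $X^k_i=z_i+Y_i/\sqrt k$, where
the $Y_i$ are independent standard normal vectors. L\'eonard \cite{Leo07}
proved that
\[
  \Nkn=\frac1n\sum_{i=1}^n\delta_{X^k_i}
\]
obeys a large deviation principle (LDP) with speed $kn$ whose rate function
is the transport cost
\[
  T(\nu)=\Tc(\mu,\nu)=\min_{\rho\in\Pi(\mu,\nu)}\int c\,d\rho .
\]
Here $\Pi(\mu,\nu)$ is the set of couplings and $c(x,y)=|y-x|^2/2$. Other
noises give other costs. The limit in this theorem is an iterated one. For
fixed $k$ there is an LDP with speed $n$, whose rate function $kT_k$ is the
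value of an entropy minimization problem. Then $T_k$ $\Gamma$-converges to
$T$.

\subsection{Which order of limits?}
What happens if $k=k_n$ tends to infinity together with $n$? At speed $kn$
the answer does not depend on the sequence $k_n$, see \cite{Orr20} and Remark
\ref{rem-sharp}. To see the next term, we remove the leading one and set
\begin{equation}\label{eq-R}
  R_n(B)=\E\big[e^{kn\Tc(\mu_n,\Nkn)};\ \Nkn\in B\big].
\end{equation}
The law of $\Nkn$ is exactly $e^{-kn\Tc(\mu_n,\nu)}R_n(d\nu)$. We study $R_n$
at speed $n$, among the measures carried by a fixed compact set. Write
$\Ent(\nu)=\int g\log g$ if $\nu$ has a density $g$, and $\Ent(\nu)=\infty$
otherwise.

The two iterated limits disagree.
\begin{itemize}
\item[(i)] Let $n\to\infty$ first. By Varadhan's lemma the rate function of
$R_n$ is $k(T_k-T)$. Under suitable assumptions this $\Gamma$-converges to
$\frac12\Ent(\nu)-\frac12\Ent(\mu)$. This is the expansion of Adams, Dirr,
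Peletier and Zimmer \cite{ADPZ}, which derives the Wasserstein gradient flow
of the entropy from particles.
\item[(ii)] Let $k\to\infty$ first. The density of the unlabelled final
configuration is a sum over $n!$ assignments, and only the optimal one
survives. So $R_n$ becomes proportional to the law of the empirical measure
of uniform points, and Sanov's theorem gives $\Ent(\nu)$, with no factor
$\frac12$.
\end{itemize}
We find what lies between them, when the $z_i$ are an independent sample from
$\mu=f\,dx$. The relevant parameter is
\[
  \tau_n=\frac1n\Big(\frac{k}{2\pi}\Big)^{d/2}.
\]
Its inverse is of the order of the number of particles within one noise
length of a point. If $\tau_n\to\tau<\infty$, the rate function of $R_n$ is
\begin{equation}\label{eq-intro}
  I_\tau(\nu)=\frac{\Ent(\nu)-\Ent(\mu)}2
  -\int\psi\bigg(\frac{\tau}{\sqrt{f(x)g(y)}}\bigg)\,\rho_\nu(dxdy),
\end{equation}
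where $\rho_\nu$ is the optimal plan. The function $\psi$ depends only on
$d$. It vanishes at $0$ and nowhere else, so that (i) is valid exactly when
$k\ll n^{2/d}$. At infinity $\psi(t)=1+\log t+o(1)$, and this logarithm
supplies the other half of the entropy in (ii).

\subsection{A selection principle}
Condition the particles on the event $\Tc(\mu_n,\Nkn)\ge s$. At speed $kn$
all the points of the sphere $\{T=s\}$ are equally likely. We show that the
particles choose the minimizer of $I_\tau$ on this sphere, and we compute the
probability of the event up to a factor $e^{o(n)}$. In the two extreme regimes
the chosen measure is one step of the scheme of Jordan, Kinderlehrer and Otto
\cite{JKO}.

\subsection{Comments on the results}
We treat general twisted costs, including Cram\'er transforms and power costs
from \cite{Leo07}. The same function $\psi$ appears for all of them. The
optimal map may be discontinuous, and no curvature condition is put on the
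cost.

Under $R_n$ the particles interact through an optimal assignment. At the
critical scale, a change of order $n^{-2/d}$ in $\Tc(\mu_n,\Nkn)$ changes the
weight in \eqref{eq-R} by a factor exponential in $n$, so the microscopic
matching cannot be neglected. We write the interaction as an infimum over dual
potentials. Potentials can be restricted to small cells, which gives the upper
bound. They can also be glued by taking maxima, which gives the lower bound.

We do not have a closed form for $\psi$, and our bounds at $0$ and $\infty$ do
not identify its exact rates of convergence. Initial positions on a lattice
are not considered.

\subsection{Literature}
The convergence of entropy minimization to optimal transport is due to Mikami
\cite{Mik04} and L\'eonard \cite{Leo07,Leo12}. The expansion (i) was proved in
\cite{ADPZ} for nearly uniform densities on an interval. It was extended by
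Duong, Laschos and Renger \cite{DLR}, and to every dimension by Erbar, Maas and
Renger \cite{EMR}. For the corresponding expansion with fixed marginals see
Pal \cite{Pal}, Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN}, and
Nenna, Pass, Pegon and Tocquec \cite{NPPT}. In all these works the number of
particles is already infinite.

Joint limits have been studied at leading order. Orrieri \cite{Orr20} does
this for interacting diffusions. Berman \cite{Ber13} obtains transport costs
plus entropies as rate functions of permanental processes. When the entropy is
present there, the permanent is raised to a power of order $1/k$, which erases
the term studied here. The vanishing noise limit with finitely many
indistinguishable particles is used by Ambrosio, Baradat and Brenier
\cite{ABB}. We know of no earlier next-order result in a joint limit.

Several ideas are borrowed. The use of the duality gap for the next-order term
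goes back to \cite{ADPZ}. The plan of subtracting the leading energy,
localizing and screening is that of Lebl\'e and Serfaty \cite{LS17} for
Coulomb and Riesz gases, although our screening is a different construction.
Subadditivity is standard in Euclidean matching, see \cite{GT21}. Lemma
\ref{lem-PL} combines Minty's coordinates, used for entropic transport in
\cite{CPT}, with the Pr\'ekopa--Leindler inequality in the manner of Maurey
\cite{Mau91}.

\subsection{Notation and conventions}
The set $\PK$ of probability measures on a compact set $K$ carries the narrow
topology. The empirical measure of $y=(y_1,\dots,y_m)$ is $L(y)$. We write
$|W|$ for Lebesgue measure, $\|\cdot\|$ for the uniform norm, $Y$ for a
standard normal vector, and
\[
  Q=[-1/2,1/2]^d,\qquad q(x)=|x|^2/2,\qquad \kappa=(k/2\pi)^{d/2}.
\]
The symbols $\P,\E$ refer to the noise, given the initial positions. The
symbols $\Pz,\Ez$ and the words ``almost surely'' refer to the initial
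positions.

Finite measures $R_n$ on $\PK$ obey the $n$-LDP with rate function $I$ if
$I:\PK\to(-\infty,\infty]$ is lower semicontinuous and
\[
  \liminf_n\frac1n\log R_n(U)\ge-\inf_UI,\qquad
  \limsup_n\frac1n\log R_n(B)\le-\inf_BI
\]
for all open $U$ and closed $B$.

\subsection{Organization of the paper}
Section \ref{sec-results} states the results. Section \ref{sec-gap} rewrites
$R_n$ and gives a rough bound. The function $\psi$ is constructed in Section
\ref{sec-psi}. Section \ref{sec-prelim} compares a general cost with the
quadratic one on small cells, and Section \ref{sec-main} proves the LDPs.
Section \ref{sec-app} treats the selection principle. Two inequalities for
convex functions are deferred to Section \ref{sec-convex}.

\tableofcontents

\section{Statement of the results}\label{sec-results}

\subsection{The crossover function}
The function $\psi$ is a free energy of nearly optimal matchings. Let
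$z_1,z_2,\dots$ be independent and uniform on $Q$. For $y\in Q^n$ and a
permutation $\sigma$, put $E_\sigma=\frac12\sum_i|y_i-z_{\sigma(i)}|^2$ and
\[
  \Xi_k(z,y)=\sum_\sigma\exp\big(-k(E_\sigma-\min_{\sigma'}E_{\sigma'})\big).
\]

\begin{thm}\label{thm-psi}
For $t>0$ and $k=2\pi(tn)^{2/d}$, the limit
\begin{equation}\label{eq-psi}
  \psi(t)=1+\log t+\lim_{n\to\infty}\frac1n\log\int_{Q^n}\Xi_k(z,y)\,dy
\end{equation}
exists almost surely and is deterministic. Set $\psi(0)=0$. The following
hold, with $C$ depending only on $d$.
\begin{itemize}
\item[(a)] $\psi$ is continuous and nondecreasing, $\psi(t)-\log t$ is
nonincreasing, and $s\mapsto\frac d2\log s+\psi(s^{d/2})$ is concave.
\item[(b)] $C^{-1}t^{2/d}\le\psi(t)\le Ct^{2/(d+2)}$ for $0\le t\le1$.
\item[(c)] $0<\psi(t)-1-\log t\le Ct^{-2/(d+2)}$ for $t>0$.
\end{itemize}
\end{thm}

\subsection{The next-order rate functions}
We now allow a general noise.

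\begin{assumptions}\label{ass}
These are in force throughout the paper.
\begin{itemize}
\item The density $f$ of $\mu$ is bounded and continuous almost everywhere,
and the support $\X$ of $\mu$ is compact. The points $z_1,z_2,\dots$ are
independent with law $\mu$.
\item $K\subset\Rd$ is compact and convex with nonempty interior.
\item The cost $c$ is $C^2$ near $\X\times K$. On $\X\times K$, the maps
$y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective and
$\Delta:=|\det\nabla^2_{xy}c|>0$.
\item Given the $z_i$, the $X^k_i$ are independent. On $K$ the law of $X^k_i$
has the density $\kappa\,a_k(z_i,y)e^{-kc(z_i,y)}$, where $a_k$ converges
uniformly on $\X\times K$ to a positive continuous function $a$.
\end{itemize}
\end{assumptions}

For each $\nu\in\PK$ there is a unique optimal plan
$\rho_\nu\in\Pi(\mu,\nu)$. If $\nu=g\,dy$ has finite entropy and
$0\le\tau<\infty$, define
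\begin{align*}
  I_\tau(\nu)&=\frac{\Ent(\nu)-\Ent(\mu)}2
  -\int\bigg[\log\frac{a}{\sqrt\Delta}
  +\psi\bigg(\tau\sqrt{\frac{\Delta(x,y)}{f(x)g(y)}}\bigg)\bigg]d\rho_\nu,\\
  I_\infty(\nu)&=\Ent(\nu)-\int\log a\,d\rho_\nu .
\end{align*}
Both are $+\infty$ if $\Ent(\nu)=\infty$. Let $R_n$ be the measure
\eqref{eq-R} on $\PK$. The next theorem is our main result.

\begin{thm}\label{thm-main}
Let $k=k_n\to\infty$ and $\tau_n=\kappa/n\to\tau\in[0,\infty]$. Almost surely:
\begin{itemize}
\item[(a)] if $\tau<\infty$, then $R_n$ obeys the $n$-LDP in $\PK$ with rate
function $I_\tau$;
\item[(b)] if $\tau=\infty$, then $(e\tau_n)^{-n}R_n$ obeys the $n$-LDP in
$\PK$ with rate function $I_\infty$.
\end{itemize}
\end{thm}

\begin{examples}
These noises are taken from \cite{Leo07}.
\begin{enumerate}
\item For the Gaussian noise, $a_k=\Delta=1$ and we obtain \eqref{eq-intro}.
\item Let $X^k_i-z_i$ be the mean of $k$ independent copies of a vector with a
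bounded density and an everywhere finite Laplace transform. Then $c(x,y)$ is
its Cram\'er transform at $y-x$. Suppose that $K-\X$ lies in the interior of
the convex hull of its support. The saddle-point approximation of the density
\cite{BR65} is the last assumption, with $a=\sqrt\Delta$. So $I_0$ is half the
entropy difference for all these random walks.
\item Let $X^k_i-z_i$ have the law of $(2k)^{-1/p}|Y|^{2/p-1}Y$, with $p>0$ and
$p\ne1$, and suppose that $\X\cap K=\emptyset$. Then $c=|y-x|^p$,
$a=2^{d/2-1}p|y-x|^{d(p-2)/2}$ and $\Delta=p^d|p-1|\,|y-x|^{d(p-2)}$. The ratio
$a/\sqrt\Delta$ is constant.
\end{enumerate}
\end{examples}

\begin{remark}\label{rem-sharp}
For $0<\tau<\infty$ and $t=\tau\sqrt{\Delta(x,y)/(f(x)g(y))}$, the definitions
give
\begin{equation}\label{eq-compare}
\begin{split}
  I_\tau(\nu)&=I_0(\nu)-\int\psi(t)\,d\rho_\nu\\
  &=I_\infty(\nu)-\log(e\tau)-\int[\psi(t)-1-\log t]\,d\rho_\nu .
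\end{split}
\end{equation}
Both integrands are positive. So at the critical scale each of the two extreme
formulas fails, at every $\nu$ of finite entropy. On the other hand, all these
terms are invisible at speed $kn$, and measures of finite entropy are dense.
Hence the LDP in $\PK$ with speed $kn$ and rate function $T$ holds in every
regime.
\end{remark}

\subsection{A convergence result}
Consider the Gaussian noise, with $\X\subset K$. Let $s_\tau$ be the smallest
value of $T$ on the set of minimizers of $I_\tau$. It is positive if $\X$ lies
in the interior of $K$, since a slight dilation of $\mu$ decreases $I_\tau$.

\begin{thm}\label{thm-select}
Let $k_n$ be as in Theorem \ref{thm-main}, with $\log k_n=o(n)$, and let
$0<s<s_\tau$. Then $I_\tau$ has a unique minimizer $\nu_s$ on $\{T\le s\}$,
and $T(\nu_s)=s$. Let $\mathcal E_n$ be the event that $\Nkn\in\PK$ and
$\Tc(\mu_n,\Nkn)\ge s$. Almost surely,
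\[
  \frac1n\log\P(\mathcal E_n)=-ks-I_\tau(\nu_s)+o(1),
\]
with the additional term $\log(e\tau_n)$ on the right if $\tau=\infty$.
Conditionally on $\mathcal E_n$, the measure $\Nkn$ converges in probability
to $\nu_s$.
\end{thm}

\subsection{The proofs}
We define $\psi$ by Proposition \ref{prop-limit}, which also gives its
regularity and the upper bounds in Theorem \ref{thm-psi}. Theorem
\ref{thm-main}(a) is proved with this definition in Sections
\ref{sec-cells}--\ref{sec-lower}. The rest of Theorem \ref{thm-psi} is deduced
from it in Section \ref{sec-ident}, and Theorem \ref{thm-main}(b) follows in
Section \ref{sec-super}. Theorem \ref{thm-select} is proved in Section
\ref{sec-app}.

\section{The gap of a configuration}\label{sec-gap}

After a cutoff away from $\X\times K$, we may assume that $c$ is $C^2$ on
$\mathbb R^{2d}$, with gradient and Hessian bounded by a constant $\Lambda$.
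For $z\in\X^m$ and $y\in K^m$, define the \emph{gap}
\[
  G^c_z(y)=\sum_ic(z_i,y_i)-\min_\sigma\sum_ic(z_{\sigma(i)},y_i).
\]
By Birkhoff's theorem the minimum is $m\Tc(L(z),L(y))$. Replacing $a_k$ by $a$
changes $R_n$ by a factor $e^{o(n)}$. So we may take, for any real $k$,
\begin{equation}\label{eq-Rgap}
  R_n(B)=\kappa^n\int_{\{y\in K^n;\,L(y)\in B\}}e^{-kG^c_z(y)}
  \prod_ia(z_i,y_i)\,dy .
\end{equation}

For a bounded function $\phi$ on $\X$ and a point $z\in\X$, put
\[
  D^c_\phi(z,y)=\sup_{x\in\X}\{\phi(z)+c(z,y)-\phi(x)-c(x,y)\}\ge0 .
\]
Clearly
\begin{equation}\label{eq-mono}
  \Phi\ge\phi\ \text{ and }\ \Phi(z)=\phi(z)\quad\Longrightarrow\quad
  D^c_\Phi(z,\cdot)\le D^c_\phi(z,\cdot).
\end{equation}
Let $\mu'\in\mathcal P_\X$ and $\nu'\in\PK$. By Kantorovich duality
\cite[Theorem 5.10]{Vil09}, there is a function of the form
$\phi(x)=\max_{y\in K}\{\chi(y)-c(x,y)\}$ such that $D^c_\phi$ vanishes on the
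support of every optimal plan. We call it a \emph{potential} of
$(\mu',\nu')$. Potentials are $\Lambda$-Lipschitz and semiconvex.

The difference $D^c_\phi-c$ is a function of $z$ plus a function of $y$. So
$c$ can be replaced by $D^c_\phi$ in the definition of the gap. Hence, for
every $\phi$,
\begin{equation}\label{eq-dual}
  G^c_z(y)\le\sum_iD^c_\phi(z_i,y_i),
\end{equation}
with equality if $\phi$ is a potential of $(L(z),L(y))$.

For the cost $-\la x,y\ra$ on $\Rd\times\Rd$ we drop the superscript:
\begin{align*}
  G_z(y)&=\max_\sigma\sum_i\la z_{\sigma(i)}-z_i,y_i\ra,\\
  D_\phi(z,y)&=\sup_{x\in\Rd}\{\phi(z)-\phi(x)+\la y,x-z\ra\}
  =\phi(z)+\phi^*(y)-\la z,y\ra .
\end{align*}
Then \eqref{eq-mono} and \eqref{eq-dual} still hold, and $G_z$ is also the gap
of the quadratic cost.

\begin{lemma}\label{lem-rough}
Let $z_1,\dots,z_m$ be independent, with densities bounded by $\beta$. For
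every Borel set $W$ and every $\delta>0$,
\[
  \Ez\,\kappa^m\int e^{-kG_z(y)}\1_{W^m}(y+\delta z)\,dy
  \le\Big[e|W|\Big(\frac\kappa m+\beta\delta^{-d/2}\Big)\Big]^m .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_\sigma$ be the set of $y'$ for which $\sigma$ maximizes
$\sum_i\la z_{\sigma(i)},y'_i\ra$. The $z_i$ are distinct, so these sets form a
partition up to null sets. By symmetry
$|\mathcal C_\sigma\cap W^m|=|W|^m/m!$. We have
\begin{equation}\label{eq-perm}
  \sum_i\la z_{\sigma(i)}-z_i,z_i\ra=-\frac12\sum_i|z_{\sigma(i)}-z_i|^2 .
\end{equation}
So $y+\delta z\in\mathcal C_\sigma$ implies
$G_z(y)\ge\frac\delta2\sum_i|z_{\sigma(i)}-z_i|^2$, and the integral is at most
\[
  \frac{|W|^m}{m!}\sum_\sigma\prod_ie^{-k\delta|z_{\sigma(i)}-z_i|^2/2}.
\]
We expand in cycles, as for the ideal Bose gas. In a cycle of length $\ell$,
drop one factor and integrate the others in turn. Its expectation is at most
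$\alpha^{\ell-1}$, with $\alpha=\beta\delta^{-d/2}/\kappa$. The expected sum is
therefore at most $\prod_{j<m}(1+j\alpha)\le(1+m\alpha)^m$. Finally
$m!\ge(m/e)^m$.
\end{proof}

\begin{cor}\label{cor-rough}
If in addition the $z_i$ lie in $\X$, then
\[
  \Ez\,\kappa^m\int_{K^m}e^{-kG^c_z(y)}\prod_ia(z_i,y_i)\,dy
  \le\big[C(\kappa/m+\beta)\big]^m,
\]
where $C$ depends only on $a$, $c$, $\X$ and $K$.
\end{cor}

\begin{proof}
Put $w_i=\Lambda z_i-\nabla_xc(z_i,y_i)$. Taylor's formula and \eqref{eq-perm}
give $G^c_z(y)\ge G_z(w)$. The map $y_i\mapsto w_i$ is injective with Jacobian
$\Delta$, and $w_i+z_i$ stays in a fixed ball. Apply the lemma with
$\delta=1$.
\end{proof}

\section{Construction of the crossover function}\label{sec-psi}

\subsection{A partition function}
The map $(\phi,y)\mapsto D_\phi(z,y)$ is subadditive and positively
homogeneous. It vanishes exactly when $y\in\partial\phi(z)$. Moreover
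\begin{equation}\label{eq-Dq}
  \big|D_\phi(z,y)-|y-z|^2/2\big|\le2\|\phi-q\| .
\end{equation}
For $0<h\le1/4$, let $\F_h$ be the set of all functions $\phi$ on $\Rd$ with
$\|\phi-q\|\le h^2$. For $z\in(\Rd)^m$, define
\[
  G^h_z(y)=\inf_{\phi\in\F_h}\sum_iD_\phi(z_i,y_i),\qquad
  Z_{k,h}(z)=\kappa^m\int_{\max_i|y_i-z_i|\le4h}e^{-kG^h_z(y)}\,dy,
\]
with $Z_{k,h}=1$ if $m=0$. Replacing $\phi$ by $\phi^{**}$ preserves $\F_h$ and
decreases $D_\phi$. So, by compactness, the infimum is attained at a convex
function. The function $G^h_z$ is convex, $G^h_z\ge G_z$, and $G^h_z(z)=0$. For
independent uniform points of $Q$, put
\[
  F(m,k,h)=\frac1m\,\Ez\log Z_{k,h}(z_1,\dots,z_m).
\]
In this section we always assume $kh^2\ge2d$.

\begin{lemma}\label{lem-basic}
Let $z\in(\Rd)^m$.
\begin{itemize}
\item[(a)] If $z'$ is obtained by adding $j$ points to $z$, and
$0<\delta<1$, then
\[
  (1-\delta)^{dm}(\delta^{d/2}/2)^j\le Z_{k,h}(z')/Z_{k,h}(z)\le(2^d\kappa)^j .
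\]
\item[(b)] $|\log Z_{k',h}(z)-\log Z_{k,h}(z)|\le\frac{dm}2|\log(k'/k)|$.
\item[(c)] $k\mapsto\frac{dm}2\log k+\log Z_{k,h}(z)$ is concave.
\item[(d)] $F(m,k,h)$ is nonincreasing in $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Removing points decreases $G^h$, which gives the upper bound. For the lower
bound, let $\phi$ be a convex minimizer for $G^h_z(y)$. Put
$\phi'=(1-\delta)\phi+\delta q$ and $y'=(1-\delta)y+\delta z$. Then
$D_{\phi'}(z_i,y'_i)\le D_\phi(z_i,y_i)$, and $y\mapsto y'$ has Jacobian
$(1-\delta)^{dm}$. At a new point $x$, take $p\in\partial\phi'(x)$. Then
$|p-x|\le2h$ by \eqref{eq-Dq}, and $D_{\phi'}(x,w)\le|w-p|^2/(2\delta)$ by
strong convexity. The integral of $\kappa e^{-kD_{\phi'}(x,w)}$ over
$|w-p|\le2h$ is thus at least
$\delta^{d/2}\P(|Y|\le2h\sqrt k)\ge\delta^{d/2}/2$.

(b) Let $s=k/k'\le1$. By convexity $G^h_z(z+s(y-z))\le sG^h_z(y)$. So the
ratio $\int e^{-k'G^h_z}/\int e^{-kG^h_z}$ lies between $s^{dm}$ and $1$.

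(c) Up to a constant factor, $k^{dm/2}Z_{k,h}(z)$ is the integral of
$e^{-kG^h_z(z+v/k)}$ over $\max_i|v_i|\le4hk$. This integrand is log-concave in
$(k,v)$, and marginals of log-concave functions are log-concave \cite{Gar02}.

(d) Let $z^{(i)}$ be $z$ without its $i$th point. Then
$(m-1)G^h_z(y)\ge\sum_iG^h_{z^{(i)}}(y^{(i)})$. The Loomis--Whitney inequality
gives $Z_{k,h}(z)^{m-1}\le\prod_iZ_{k,h}(z^{(i)})$. Take logarithms and
expectations.
\end{proof}

\begin{lemma}\label{lem-bounds}
Let $t=\kappa/m$ and $\delta>0$. With $C$ depending only on $d$,
\begin{gather}
  \log\P(|Y|\le4h\sqrt k)\le F(m,k,h)\le d\log(1+4h)+Ct^{2/(d+2)},
  \label{eq-small}\\
  F(m,k,h)\le1+\log(t+\delta^{-d/2})+d\log(1+\delta+8h).\label{eq-large}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound comes from $\phi=q$. For the upper bounds we use
$mF\le\log\Ez Z_{k,h}$. Lemma \ref{lem-rough} with $W=(1+\delta+8h)Q$ gives
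\eqref{eq-large}.

The convex members of $\F_h$ are uniformly bounded and uniformly Lipschitz on
$3Q$. By Bronshtein's theorem \cite{Bro76}, such a class has an $\eps$-net for
the uniform norm with at most $\exp(C\eps^{-d/2})$ elements. Take
$\eps=\eta/k$, and extend the elements of the net by $+\infty$ outside $3Q$. If
$\phi_0$ approximates $\phi$, then $D_\phi\ge D_{\phi_0}-2\eta/k$ on
$Q\times\Rd$. Therefore
\[
  \Ez Z_{k,h}\le e^{2\eta m}\sum_{\phi_0}
  \Big(\kappa\int_Q\int_{|y-z|\le4h}e^{-kD_{\phi_0}(z,y)}\,dy\,dz\Big)^m .
\]
Here $(z+y)/2\in(1+4h)Q$, so each parenthesis is at most $(1+4h)^d$ by Lemma
\ref{lem-PL}. Thus $F\le d\log(1+4h)+2\eta+Ct\eta^{-d/2}$. Choose
$\eta=t^{2/(d+2)}$.
\end{proof}

\subsection{Screening}
For $0<\eps<1/2$, fix a smooth function $\zeta:\Rd\to[0,1]$ equal to $1$ on
$Q$ and to $0$ outside $(1+\eps)Q$. Choose $h_\eps\in(0,1/4]$ such that
$\frac\eps2q+4h^2\zeta$ is convex for all $h\le h_\eps$. For $\phi\in\F_h$ and
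a pair $(z,y)$, put
\[
  \phi^\sharp=(1-\eps)\phi+\eps q+h^2(4\zeta-2),\qquad
  y^\sharp=(1-\eps)y+\eps z .
\]

\begin{lemma}\label{lem-screen}
Let $h\le h_\eps$ and let $\phi\in\F_h$ be convex.
\begin{itemize}
\item[(a)] $\|\phi^\sharp-q\|\le3h^2$. Moreover $\phi^\sharp\ge q+h^2$ on $Q$,
and $\phi^\sharp\le q-h^2$ outside $(1+\eps)Q$.
\item[(b)] $D_{\phi^\sharp}(z,y^\sharp)\le D_\phi(z,y)$ for $z\in Q$.
\item[(c)] $\kappa\int_{|y-z|\le4h}e^{-kD_{\phi^\sharp}(z,y)}dy
\ge\frac12(\eps/2)^{d/2}$ for every $z\in\Rd$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) is immediate. The function $\phi^\sharp-(1-\eps)\phi$ is convex
and has gradient $\eps z$ at $z\in Q$, so (b) follows by subadditivity. For
(c), take $p\in\partial\phi^\sharp(z)$. Then $|p-z|\le\sqrt{12}\,h<7h/2$ by
\eqref{eq-Dq}. Since $\phi^\sharp-\frac\eps2q$ is convex,
$D_{\phi^\sharp}(z,y)\le|y-p|^2/\eps$. Integrate over $|y-p|\le h/2$ and use
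Chebyshev's inequality.
\end{proof}

\subsection{The thermodynamic limit}

\begin{prop}\label{prop-limit}
There is a function $\psi:[0,\infty)\to[0,\infty)$ with the following property.
Let $t\ge0$ and $\eps>0$, and let $h$ be small enough, depending on $t$ and
$\eps$. If $m,k\to\infty$ with $\kappa/m\to t$, and the $z_i$ are independent
and uniform on $Q$, then eventually
\[
  \Pz\Big(\Big|\frac1m\log Z_{k,h}(z_1,\dots,z_m)-\psi(t)\Big|>\eps\Big)
  \le e^{-\sqrt m}.
\]
This function satisfies Theorem \ref{thm-psi}(a) and the upper bounds in
Theorem \ref{thm-psi}(b) and (c).
\end{prop}

\begin{proof}
By Lemma \ref{lem-basic}(a) with $\delta=1/m$, changing one point changes
$\log Z_{k,h}$ by $O(\log m)$. McDiarmid's inequality \cite{McD89} bounds the
probability of a deviation $\eps m/2$ from the mean by
$2\exp(-C^{-1}\eps^2m/\log^2m)$. So it is enough to study $F$. If $t=0$, we set
$\psi(0)=0$ and use \eqref{eq-small}.

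Let $t>0$. By Lemma \ref{lem-basic}(b) we may assume $\kappa=tm$. Since $F$ is
nondecreasing in $h$, we can define
\[
  \psi(t)=\lim_{h\downarrow0}\limsup_{m\to\infty}F(m,k,h).
\]
This is finite and nonnegative by \eqref{eq-small}. We must show that
\begin{equation}\label{eq-liminf}
  \liminf_{m\to\infty}F(m,k,h)\ge\psi(t)\quad\text{for every }h.
\end{equation}
Fix $\eps<1/2$. Choose $m_0\ge2\eps^{-3}$ such that
$F(m_0,k_0,h_\eps)\ge\psi(t)-\eps$, where $k_0=2\pi(tm_0)^{2/d}$. For large $m$,
define $r$ by $mr^d=(1+\eps)m_0$. Place in $Q$ disjoint cubes
$x_j+(1+\eps)rQ$, $j\le J$, with $Jm_0/m\to(1+\eps)^{-d-1}$. Call $j$
\emph{full} if $x_j+rQ$ contains at least $m_0$ points, and in that case retain
the first $m_0$ of them. By Chebyshev's inequality each $j$ is full with
probability at least $1-\eps$. So the expected proportion of retained points is
$1-O(\eps)$.

In a full cube use the coordinates $\hat x=(x-x_j)/r$. For its retained points,
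take vectors $w_i$ with $|w_i-\hat z_i|\le4h_\eps$, and let $\phi_j$ be a convex
minimizer for $G^{h_\eps}_{\hat z}(w)$. Put
\[
  y_i=x_j+rw_i^\sharp,\qquad
  \Phi_j(x)=q(x)+r^2(\phi_j^\sharp-q)(\hat x),\qquad
  \Phi=\max_{j\text{ full}}\Phi_j .
\]
By Lemma \ref{lem-screen}(a), $\Phi=\Phi_j$ on $x_j+rQ$. For large $m$ we have
$\Phi\in\F_h$ and $|y_i-z_i|\le4h$. By \eqref{eq-mono} and Lemma
\ref{lem-screen}(b),
\[
  D_\Phi(z_i,y_i)\le r^2D_{\phi_j^\sharp}(\hat z_i,w_i^\sharp)
  \le r^2D_{\phi_j}(\hat z_i,w_i).
\]
Integrating over the $w_i$ gives
\[
  Z_{k,h}(\text{retained points})\ge
  \prod_{j\text{ full}}(1-\eps)^{dm_0}Z_{kr^2,h_\eps}(\hat z^{\,j}),
\]
where $\hat z^{\,j}$ lists the rescaled retained points of cube $j$. Given which
points are retained in which cube, these are independent and uniform on $Q$.
Also $kr^2=(1+\eps)^{2/d}k_0$, so $F(m_0,kr^2,h_\eps)\ge\psi(t)-2\eps$. Insert
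the other points by Lemma \ref{lem-basic}(a) with $\delta=\eps$, and take
expectations. We obtain $\liminf_mF(m,k,h)\ge\psi(t)-O(\eps\log(1/\eps))$,
which proves \eqref{eq-liminf}.

Theorem \ref{thm-psi}(a) is the limit of Lemma \ref{lem-basic}(b)--(d), with
continuity at $0$ given by \eqref{eq-small}. The upper bounds follow from
\eqref{eq-small}, and from \eqref{eq-large} with $\delta=t^{-2/(d+2)}$.
\end{proof}

\section{Large deviations in the joint limit. Preliminary results}
\label{sec-prelim}

Fix $\tau<\infty$, a measure $\nu\in\PK$ and a potential $\varphi$ of
$(\mu,\nu)$. The function $\chi(y)=\min_{x\in\X}\{\varphi(x)+c(x,y)\}$ is
defined on $\Rd$, and $\Lambda q-\chi$ is convex.

\subsection{Another expression of the rate function}
We recall some standard facts, see \cite[Chapters 10, 11 and 14]{Vil09}. Call
$x$ \emph{regular} if $f$ is continuous and positive at $x$, and $\varphi$ has
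a second-order Taylor expansion at $x$. Regular points are interior to $\X$,
and they have full $\mu$-measure by Alexandrov's theorem. At such a point there
is a unique $\bar y(x)\in K$ with $D^c_\varphi(x,\bar y(x))=0$. It satisfies
\[
  \nabla\varphi(x)+\nabla_xc(x,\bar y(x))=0,\qquad
  A(x):=\nabla^2\varphi(x)+\nabla^2_{xx}c(x,\bar y(x))\ge0 .
\]
The plan $\rho_\nu$ is carried by the graph of $\bar y$. This map is
approximately differentiable $\mu$-almost everywhere, with absolute Jacobian
$\det A/\Delta$. If $\chi$ is differentiable at $y\in K$, then
$\varphi+c(\cdot,y)$ has only one minimizer on $\X$. So $\bar y$ is essentially
injective when $\nu$ has a density. By the area formula
\cite[Section 5.5]{AGS}, $\nu$ has a density $g$ if and only if $\det A>0$
$\mu$-almost everywhere, and then
\begin{equation}\label{eq-jac}
  \det A(x)=\Delta(x,\bar y(x))\,f(x)/g(\bar y(x)).
\end{equation}

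For a regular point $x$ and a symmetric matrix $M\ge0$, put
\[
  \theta(x,M)=\frac a\Delta(x,\bar y(x))\sqrt{\det M},\qquad
  t(x,M)=\frac{\tau\sqrt{\det M}}{f(x)},
\]
and $\omega(x,M)=\log\theta(x,M)+\psi(t(x,M))$.

\begin{lemma}\label{lem-rate}
For $\eta>0$, both terms of $\omega(x,A(x)+\eta\Id)$ are $\mu$-integrable, and
\[
  \lim_{\eta\downarrow0}\int\omega(x,A(x)+\eta\Id)\,d\mu
  =\int\omega(x,A(x))\,d\mu=-I_\tau(\nu).
\]
If $\Ent(\nu)<\infty$, both terms are also integrable for $\eta=0$.
\end{lemma}

\begin{proof}
By semiconvexity, the trace of $A$ is $\mu$-integrable. So is $\log f$, and
$0\le\psi(t)\le\psi(1)+\log^+t$. This gives the integrability for $\eta>0$, and
the limit by monotone convergence. If $\nu$ has no density, then
$\omega(x,A(x))=-\infty$ on a set of positive measure. Otherwise use
\eqref{eq-jac}.
\end{proof}

The next lemma will handle the particles that are not assigned to any cell. Its
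proof, and those of the two following lemmas, are in Section
\ref{sec-lemmas}.

\begin{lemma}\label{lem-single}
If $\Ent(\nu)<\infty$, there is a nonnegative $u\in L^1(\mu)$ such that, for
$\mu$-almost every $z$ and all $k\ge1$,
\[
  \kappa\int_Ke^{-kD^c_\varphi(z,y)}a(z,y)\,dy\ge e^{-u(z)} .
\]
\end{lemma}

\subsection{Blow-up at a regular point}
Fix a regular point $x_0$ and $0<\eps<1/2$. Let $M$ be a positive definite
matrix such that $M-A(x_0)$ is positive definite or negative definite. Write
\[
  y_0=\bar y(x_0),\quad p_0=\nabla\varphi(x_0),\quad
  P=M-\nabla^2\varphi(x_0),\quad\theta=\theta(x_0,M).
\]
For $r>0$ we rescale points $x$, functions $\phi$, and the final position $y$
of a particle started at $z$:
\begin{align*}
  \hat x&=r^{-1}M^{1/2}(x-x_0),\\
  \hat\phi(\hat x)&=r^{-2}\big[\phi(x)-\varphi(x_0)-\la p_0,x-x_0\ra
  +\tfrac12\la P(x-x_0),x-x_0\ra\big],\\
  \hat y&=r^{-1}M^{-1/2}\big[-\nabla_xc(z,y)-p_0+P(z-x_0)\big].
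\end{align*}
The \emph{core} is $\{\hat x\in Q\}$ and the \emph{cell} is
$\{\hat x\in(1+\eps)Q\}$. As $r\to0$, $\hat\varphi$ converges to $q$ locally
uniformly. Expanding the definitions gives
\begin{multline}\label{eq-blow}
  \phi(z)+c(z,y)-\phi(x)-c(x,y)\\
  =r^2\big[\hat\phi(\hat z)-\hat\phi(\hat x)+\la\hat y,\hat x-\hat z\ra\big]
  +\tfrac12\big\la(P-\nabla^2_{xx}c(\xi,y))(x-z),x-z\big\ra
\end{multline}
for some $\xi\in[x,z]$. Note that $P-\nabla^2_{xx}c(x_0,y_0)=M-A(x_0)$. The map
$y\mapsto\hat y$ is injective on $K$ and has Jacobian
$r^{-d}\Delta/\sqrt{\det M}$. So we can choose $\varrho\in(0,\eps]$, independent
of $r$, with the following property. If $x,z$ are within $\varrho$ of $x_0$ and
$y\in K$ is within $\varrho$ of $y_0$, the last term of \eqref{eq-blow} has the
sign of $M-A(x_0)$, and
\begin{equation}\label{eq-volume}
  e^{-\eps}\theta\,\kappa r^d\,d\hat y\le\kappa\,a(z,y)\,dy
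  \le e^{\eps}\theta\,\kappa r^d\,d\hat y .
\end{equation}
Here $\kappa r^d$ is the value of $\kappa$ that corresponds to $kr^2$.

\begin{lemma}\label{lem-upper}
Suppose that $M>A(x_0)$, and let $0<h\le1/4$. For all small $r$, then for all
large $k$, any points $z_1,\dots,z_m$ of the core satisfy
\[
  \kappa^m\int_{K^m}\sup_\phi e^{-k\sum_iD^c_\phi(z_i,y_i)}
  \prod_ia(z_i,y_i)\,dy\le(e^{C\eps}\theta)^mZ_{kr^2,h}(\hat z).
\]
The supremum is over the continuous $\phi$ such that $\phi-\varphi$ has
oscillation at most $h^2r^2$ on $\{\hat x\in3Q\}$. The constant $C$ depends
only on $d$.
\end{lemma}

\begin{lemma}\label{lem-lower}
Suppose that $M<A(x_0)$, that $y_0$ is interior to $K$, and that $x_0$ is the
only minimizer of $\varphi+c(\cdot,y_0)$ on $\X$. Let $h\le h_\eps$. The
following hold for all small $r$.
\begin{itemize}
\item[(a)] If $z$ is in the cell and $|w-\hat z|\le4h$, there is $y\in K$ with
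$\hat y=w$ and $|y-y_0|\le\varrho$.
\item[(b)] For convex $\phi\in\F_h$, define $\Phi$ on $\X$ by
$\hat\Phi=\max(\hat\varphi,\phi^\sharp)$ in the cell and $\Phi=\varphi$
elsewhere. Then $\hat\Phi=\phi^\sharp$ on $Q$. If $z,y$ are as in (a) and
$\hat\Phi(\hat z)=\phi^\sharp(\hat z)$, then
\[
  D^c_\Phi(z,y)\le r^2D_{\phi^\sharp}(\hat z,\hat y).
\]
\end{itemize}
\end{lemma}

\subsection{Proofs of the lemmas}\label{sec-lemmas}

\begin{proof}[Proof of Lemma \ref{lem-single}]
Apply Lemma \ref{lem-max} to $v=\Lambda q-\chi$, and let $\Theta$ be the
function it provides. For $\mu$-almost every $z$, its conclusion holds at
$\bar y(z)$. The function $D^c_\varphi(z,\cdot)$ is the sum of $v$ and a $C^2$
concave function. It is nonnegative on $\Rd$ and vanishes at $\bar y(z)$. Hence
\[
  D^c_\varphi(z,y)\le\Theta(\bar y(z))\,|y-\bar y(z)|^2
  \quad\text{for }|y-\bar y(z)|\le1 .
\]
Since $K$ is a convex body, $|K\cap B(y,s)|\ge s^d/C$ for $y\in K$ and $s\le1$.
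Integrating over the ball of radius $(k\Theta)^{-1/2}$ gives the claim with
$u=C+\frac d2\log\Theta\circ\bar y$. This function is integrable, by the entropy
inequality
\[
  \frac12\int\log\Theta\,d\nu\le\Ent(\nu)+\log\int_K\Theta^{1/2}dy .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-upper}]
Take $r$ so small that $|\hat\varphi-q|\le h^2/2$ on $3Q$, and that
$\{\hat x\in3Q\}$ lies in $\X$ and within $\varrho$ of $x_0$. After adding a
constant to $\phi$ we have $|\hat\phi-q|\le h^2$ on $3Q$. Let
$\tilde\phi\in\F_h$ be equal to $\hat\phi$ on $3Q$ and to $q+h^2$ elsewhere. For
$z$ in the core, say that $y\in K$ is \emph{near} if $|y-y_0|\le\varrho$ and
$|\hat y-\hat z|\le4h$.

If $y$ is near, then $\hat y\in3Q$. In the supremum defining
$D_{\tilde\phi}(\hat z,\hat y)$, no point outside $3Q$ does better than
$\hat x=\hat y$. So \eqref{eq-blow} gives
$D^c_\phi(z,y)\ge r^2D_{\tilde\phi}(\hat z,\hat y)$.

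If $y$ is not near, take $\hat x=\hat z+4h(\hat y-\hat z)/|\hat y-\hat z|$. The
bracket in \eqref{eq-blow} is then at least $4h|\hat y-\hat z|-10h^2$. If
$|y-y_0|\le\varrho$, this gives $D^c_\phi(z,y)\ge6h^2r^2$. If $|y-y_0|>\varrho$,
then $|\hat y|\ge\gamma/r$ for some $\gamma>0$ and all small $r$, by the
injectivity of $\nabla_xc(x_0,\cdot)$ on $K$. The last term of \eqref{eq-blow}
is $O(r^2)$, so the same lower bound holds for small $r$.

Split the integral according to the set $S$ of indices for which $y_i$ is near.
With $\gamma_k=\kappa|K|\,\|a\|e^{-6h^2r^2k}$, the left side is at most
\[
  \sum_S\gamma_k^{m-|S|}(e^\eps\theta)^{|S|}Z_{kr^2,h}(\hat z_S)
  \le(1-\eps)^{-dm}\big(e^\eps\theta+2\eps^{-d/2}\gamma_k\big)^m
  Z_{kr^2,h}(\hat z).
\]
We used \eqref{eq-volume}, and then Lemma \ref{lem-basic}(a) with
$\delta=\eps$. Since $\gamma_k\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-lower}]
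The implicit function theorem gives (a), with $|y-y_0|=O(r)$. For (b), put
$V(x,y)=\varphi(x)+c(x,y)-\varphi(x_0)-c(x_0,y)$. The minimum at $x_0$ is unique
and nondegenerate, so $V(x,y_0)\ge\gamma|x-x_0|^2$ on $\X$ for some $\gamma>0$.
We also have $|V(x,y)-V(x,y_0)|\le\Lambda|x-x_0||y-y_0|$. For $z$ in the cell,
$V(z,y_0)$ and $\Phi(z)-\varphi(z)$ are $O(r^2)$. Since $\Phi\ge\varphi$, for
all $x\in\X$,
\[
  \Phi(z)+c(z,y)-\Phi(x)-c(x,y)\le C_0r^2+C_0r|x-x_0|-\gamma|x-x_0|^2,
\]
with $C_0$ independent of $r$ and $\phi$. So there is $\ell\ge2$, also
independent of $r$ and $\phi$, such that the left side is nonpositive when
$\hat x\notin\ell Q$.

Now take $r$ so small that $|\hat\varphi-q|\le h^2$ on $\ell Q$, and that
$\{\hat x\in\ell Q\}$ lies in $\X$ and within $\varrho$ of $x_0$. By Lemma
\ref{lem-screen}(a), $\hat\Phi\ge\phi^\sharp$ on $\ell Q$, with equality on $Q$.
For $\hat x\in\ell Q$ the last term of \eqref{eq-blow} is nonpositive. So the
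left side above is at most $r^2D_{\phi^\sharp}(\hat z,\hat y)$.
\end{proof}

\section{Large deviations in the joint limit. Main results}\label{sec-main}

We keep the notation of Section \ref{sec-prelim}. In Sections
\ref{sec-cells}--\ref{sec-lower} we assume $\tau_n\to\tau<\infty$.

\subsection{A covering by cells}\label{sec-cells}
Fix a small $\eps>0$. For the upper bound we take $M(x)=A(x)+\eta\Id$, with
$\eta>0$ fixed. For the lower bound we assume $\Ent(\nu)<\infty$ and take
$M(x)=(1-\eps)A(x)$. Write $\theta(x)$, $t(x)$ and $\omega(x)$ for the values at
$(x,M(x))$. In the second case, $\log\theta$ and $\psi(t)$ differ by $O(\eps)$
from their values at $(x,A(x))$. Below, constants $C$ do not depend on $\eps$,
and $o_\eps(1)$ is a deterministic quantity that tends to $0$ with $\eps$.

For $\mu$-almost every $x_0$, choose $h\le h_\eps$ such that Proposition
\ref{prop-limit} applies to $t(x_0)/(1-\eps)$ with accuracy $\eps$. For all small
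$r$, the cell $B$ at $x_0$ then has the following properties.
\begin{itemize}
\item Lemma \ref{lem-upper}, respectively Lemma \ref{lem-lower}, applies.
\item $|f-f(x_0)|\le\eps f(x_0)$ on $\{\hat x\in3Q\}$.
\item $\int_B|b-b(x_0)|\,d\mu\le\eps\mu(B)$ for each of the functions
$b=\log\theta$, $b=\psi(t)$ and $b=\bar y$.
\end{itemize}
The shape of $B$ depends on $x_0$ but not on $r$. So Vitali's theorem
\cite[Chapter IV, \S3]{Saks} gives disjoint cells $B_1,\dots,B_J$ of total
$\mu$-measure at least $1-\eps$. Denote their centres, cores and parameters by
$x_j$, $B_j^\circ$, $r_j$ and $h_j$. Write
\[
  f=f_0+\sum_{j=1}^Jf_j,\qquad f_j=(1-\eps)f(x_j)\1_{B_j^\circ}\quad(j\ge1),
  \qquad\lambda_j=\int f_j .
\]
Then $0\le f_0\le f$ and $0<\lambda_0\le C\eps$. For $j\ge1$ we have
$(1-C\eps)\mu(B_j)\le\lambda_j\le\mu(B_j)$.

Give each $z_i$, independently, the label $j$ with probability
$f_j(z_i)/f(z_i)$. Let $S_j$ be the set of indices $i\le n$ with label $j$, and
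$m_j=|S_j|$. Almost surely $m_j/n\to\lambda_j$. Given the labels, the points are
independent with densities $f_j/\lambda_j$. For $j\ge1$ the rescaled points
$\hat z_i$, $i\in S_j$, are thus uniform on $Q$, and
\[
  \kappa r_j^d/m_j\to\tau r_j^d/\lambda_j=t(x_j)/(1-\eps).
\]
Put $Z_j=Z_{kr_j^2,h_j}(\hat z_{S_j})$. By Proposition \ref{prop-limit} and the
Borel--Cantelli lemma, almost surely $m_j^{-1}\log Z_j$ is eventually within
$C\eps$ of $\psi(t(x_j))$. The third property of the cells and Lemma
\ref{lem-rate} now give, almost surely,
\begin{equation}\label{eq-riemann}
  \limsup_n\Big|\frac1n\sum_{j=1}^J\log\big(\theta(x_j)^{m_j}Z_j\big)
  -\int\omega\,d\mu\Big|\le o_\eps(1).
\end{equation}

\subsection{The upper bound}

\begin{prop}\label{prop-upper}
For every real $\ell<I_\tau(\nu)$ there is a neighbourhood $U$ of $\nu$ such
that $\limsup_n\frac1n\log R_n(U)\le-\ell$ almost surely.
\end{prop}

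\begin{proof}
We first claim the following. If $(\mu',\nu')$ is close enough to $(\mu,\nu)$
and $\phi$ is one of its potentials, then for each $j$ the oscillation of
$\phi-\varphi$ on the set $\{\hat x\in3Q\}$ around $x_j$ is at most $h_j^2r_j^2$.

Indeed, take a sequence of pairs converging to $(\mu,\nu)$. Along a
subsequence, the normalized potentials converge uniformly on $\X$ to a
Lipschitz function $\phi_\infty$, and optimal plans converge to $\rho_\nu$
\cite[Theorem 5.20]{Vil09}. Then $\int D^c_{\phi_\infty}d\rho_\nu=0$. Hence
$\nabla\phi_\infty=-\nabla_xc(\cdot,\bar y)=\nabla\varphi$ $\mu$-almost
everywhere. Each of the sets above is convex and $f$ is positive on it, so
$\phi_\infty-\varphi$ is constant there. This proves the claim.

Choose $U$ accordingly, and let $n$ be large. If $L(y)\in U$ and $\phi$ is a
potential of $(\mu_n,L(y))$, then \eqref{eq-dual} gives
\[
  G^c_z(y)=\sum_{i\le n}D^c_\phi(z_i,y_i)
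  \ge G^c_{z_{S_0}}(y_{S_0})+\sum_{j\ge1}\sum_{i\in S_j}D^c_\phi(z_i,y_i).
\]
By Lemma \ref{lem-upper},
\[
  R_n(U)\le e^{C\eps n}\,Z_0\prod_{j\ge1}\theta(x_j)^{m_j}Z_j,
\]
where $Z_0$ is the random variable of Corollary \ref{cor-rough} for the points
with label $0$. That corollary applies with $\beta=\|f\|/\lambda_0$. By Markov's
inequality and the Borel--Cantelli lemma, almost surely
\[
  \limsup_n\frac1n\log Z_0\le\lambda_0\log\frac{C(\tau+\|f\|)}{\lambda_0}
  =o_\eps(1).
\]
Conclude by \eqref{eq-riemann} and Lemma \ref{lem-rate}, choosing first $\eta$
and then $\eps$.
\end{proof}

\subsection{The lower bound}\label{sec-lower}

\begin{prop}\label{prop-lower}
For every neighbourhood $U$ of $\nu$, we have almost surely
$\liminf_n\frac1n\log R_n(U)\ge-I_\tau(\nu)$.
\end{prop}

\begin{proof}
We may assume $\Ent(\nu)<\infty$. For $j\ge1$ and $i\in S_j$, take $w_i$ with
$|w_i-\hat z_i|\le4h_j$, and define $y_i\in K$ by $\hat y_i=w_i^\sharp$. This is
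possible by Lemma \ref{lem-lower}(a), and $|y_i-\bar y(x_j)|\le\eps$. Wherever
the particles with label $0$ are placed in $K$, the measure $L(y)$ is then
within Wasserstein-1 distance $C\eps$ of $\nu$ for large $n$. So $L(y)\in U$ if
$\eps$ is small.

Let $\phi_j$ be a convex minimizer for $G^{h_j}_{\hat z_{S_j}}(w_{S_j})$, and let
$\Phi_j$ be the corresponding function of Lemma \ref{lem-lower}(b). Put
$\Phi=\max_j\Phi_j$. It equals $\Phi_j$ on $B_j$ and $\varphi$ outside the
cells. By \eqref{eq-mono} and Lemmas \ref{lem-lower}(b) and
\ref{lem-screen}(b),
\begin{equation}\label{eq-core}
  \sum_{i\in S_j}D^c_\Phi(z_i,y_i)\le r_j^2\,G^{h_j}_{\hat z_{S_j}}(w_{S_j}).
\end{equation}

Let $i\in S_0$. If $\Phi(z_i)=\varphi(z_i)$, we use \eqref{eq-mono} and Lemma
\ref{lem-single}. Otherwise $z_i$ lies in some $B_j$ and
$\hat\Phi(\hat z_i)=\phi_j^\sharp(\hat z_i)$. We then use \eqref{eq-mono},
\eqref{eq-volume} and Lemmas \ref{lem-lower} and \ref{lem-screen}(c). In both
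cases
\begin{equation}\label{eq-rest}
  \kappa\int_Ke^{-kD^c_\Phi(z_i,y)}a(z_i,y)\,dy\ge e^{-u_\eps(z_i)},
\end{equation}
where $u_\eps=u+C\log(1/\eps)+\sum_j|\log\theta(x_j)|\1_{B_j}$. This bound does
not depend on $w$.

In \eqref{eq-Rgap}, bound the gap by $\sum_iD^c_\Phi(z_i,y_i)$. Integrate first
over the particles with label $0$ and then over $w$. By \eqref{eq-core},
\eqref{eq-rest} and \eqref{eq-volume},
\[
  R_n(U)\ge e^{-C\eps n}\exp\Big(-\sum_{i\in S_0}u_\eps(z_i)\Big)
  \prod_{j\ge1}\theta(x_j)^{m_j}Z_j .
\]
Almost surely $\frac1n\sum_{i\in S_0}u_\eps(z_i)\to\int u_\eps f_0$. This limit
is $o_\eps(1)$, because $u\in L^1(\mu)$, $f_0\le f$, $\int f_0\le C\eps$,
$\int_{B_j}f_0\le C\eps\mu(B_j)$ and $\sum_j\mu(B_j)|\log\theta(x_j)|\le C$.
Conclude by \eqref{eq-riemann} and Lemma \ref{lem-rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
Together the two propositions show that $I_\tau$ is lower semicontinuous. Fix a
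countable base of $\PK$. Proposition \ref{prop-upper} is needed only for basic
sets $U$ and rational $\ell$. Proposition \ref{prop-lower} is needed only for
basic sets and a minimizing sequence in each. These countably many bounds hold
simultaneously almost surely. As $\PK$ is compact, they imply the LDP.
\end{proof}

\subsection{Identification of the crossover function}\label{sec-ident}

\begin{proof}[End of the proof of Theorem \ref{thm-psi}]
Take the Gaussian noise, $\mu$ uniform on $Q$, $K=Q$ and $\kappa=tn$. The
function $\Psi(s)=\frac d2\log s+\psi(ts^{d/2})$ is concave and increasing. If
$\Ent(\nu)<\infty$, then $\int_Q\det A=|\{g>0\}|\le1$ by \eqref{eq-jac}. Lemma
\ref{lem-rate} and Jensen's inequality give
\[
  -I_t(\nu)=\int_Q\Psi\big((\det A)^{1/d}\big)\,dx\le\Psi(1)=\psi(t),
\]
with equality for $\nu=\mu$. So $\frac1n\log R_n(\mathcal P_Q)\to\psi(t)$.
Symmetrizing \eqref{eq-Rgap} shows that
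$R_n(\mathcal P_Q)=\frac{\kappa^n}{n!}\int_{Q^n}\Xi_k\,dy$. This proves
\eqref{eq-psi}.

For the lower bound in (c), label the $y_i$ so that the identity is optimal.
Cut $Q$ into at most $n/2$ cubes of side $O(n^{-1/d})$. There are at least $n/4$
disjoint pairs $\{i,j\}$ such that $(z_i+y_i)/2$ and $(z_j+y_j)/2$ lie in the
same cube. Exchanging such a pair increases $E_\sigma$ by
\[
  \la z_i-z_j,y_i-y_j\ra\le\tfrac14|z_i+y_i-z_j-y_j|^2\le Cn^{-2/d}.
\]
Hence $\Xi_k\ge(1+e^{-Ct^{2/d}})^{n/4}$, and $\psi(t)>1+\log t$.

For the lower bound in (b), take $K=2Q$ instead. Put
\[
  \Sigma=\sum_{i\le n}\min\Big(1,\frac k2\min_{j\le n}|X^k_i-z_j|^2\Big).
\]
Then $\Sigma\le n$ and $\Sigma\le kn\Tc(\mu_n,\Nkn)$. For a closed neighbourhood
$U$ of $\mu$ in $\PK$ we have $\P(\Nkn\in U)\to1$. So Jensen's inequality gives
$\log R_n(U)\ge\E\Sigma-o(n)$. Letting $U$ shrink, we get
$\limsup_n\E\Sigma/n\le-I_t(\mu)=\psi(t)$ almost surely. By Fatou's lemma the
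same bound holds for $\Ez\E\Sigma/n$. Under the joint law of the sample and the
noise, a term of $\Sigma$ is smaller than $s\le1$ with probability at most
\[
  \P(|Y|^2\le2s)+n\,|B(0,\sqrt{2s/k})|\le Cs^{d/2}(1+1/t).
\]
For $t\le1$ and $s$ a small multiple of $t^{2/d}$, this is at most $1/2$. Then
$\psi(t)\ge s/2$.
\end{proof}

\subsection{The regime $k\gg n^{2/d}$}\label{sec-super}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
By \eqref{eq-Rgap}, $\kappa^{-n}R_n$ decreases with $k$. Compare $k_n$ with
$2\pi(jn)^{2/d}$, where $j$ is a fixed integer. Part (a) gives, for every closed
set $B$,
\[
  \limsup_n\frac1n\log\big[(e\tau_n)^{-n}R_n(B)\big]\le-\inf_B[I_j+\log(ej)].
\]
By \eqref{eq-compare} and Theorem \ref{thm-psi}, the lower semicontinuous
functions $I_j+\log(ej)$ increase to $I_\infty$. So $I_\infty$ is lower
semicontinuous, and the infima over the compact set $B$ converge to
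$\inf_BI_\infty$.

For the lower bound, keep in \eqref{eq-Rgap} only the configurations with zero
gap. Every $y$ has a rearrangement of this kind. For such a configuration the
empirical measure of the pairs $(z_i,y_i)$ is an optimal plan. It is therefore
close to $\rho_\nu$ if $n$ is large and $L(y)$ lies in a small open
neighbourhood $U$ of $\nu$. Hence, for any $\eps>0$ and $U$ small enough,
\[
  R_n(U)\ge\frac{\kappa^n}{n!}\exp\Big(n\int\log a\,d\rho_\nu-n\eps\Big)
  \big|\{y\in K^n;\,L(y)\in U\}\big| .
\]
Sanov's theorem bounds the volume below by $e^{-n\Ent(\nu)-o(n)}$, and
$\kappa^n/n!=(e\tau_n)^ne^{o(n)}$.
\end{proof}

\section{Application to a large transport cost}\label{sec-app}

\begin{proof}[Proof of Theorem \ref{thm-select}]
Identify $\nu$ with its optimal map $\bar y\in L^2(\mu)$. By Brenier's theorem
these maps are the $K$-valued gradients of convex functions, so they form a
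convex set. On this set $T=\frac12\int|\bar y(x)-x|^2d\mu$ is strictly convex,
and $A=\nabla\bar y$ is affine. The function $I_\tau$ is convex. For
$\tau<\infty$ this follows from Lemma \ref{lem-rate}, Theorem \ref{thm-psi}(a)
and the concavity of $\det^{1/d}$. For $\tau=\infty$, note that
$I_\infty=2I_0+\Ent(\mu)$.

By compactness $I_\tau$ has a minimizer on $\{T\le s\}$. If it satisfied $T<s$,
it would be a global minimizer, which contradicts $s<s_\tau$. So all minimizers
lie on $\{T=s\}$, and strict convexity of $T$ shows that there is only one.

We write the rest of the proof for $\tau<\infty$. If $\tau=\infty$, divide all
masses by $(e\tau_n)^n$. Note that $\Tc(\mu_n,\cdot)\to T$ uniformly on $\PK$.

\emph{Upper bound.} For closed $B$, $\delta>0$ and large $n$,
\[
  e^{kns}\,\P(\mathcal E_n,\,\Nkn\in B)
  \le R_n(B\cap\{T\le s+\delta\})+e^{-kn\delta/2}R_n(\PK).
\]
The last term is negligible. Letting $\delta\to0$ gives
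\begin{equation}\label{eq-tail}
  \limsup_n\Big[\frac1n\log\P(\mathcal E_n,\,\Nkn\in B)+ks\Big]
  \le-\inf_{B\cap\{T\le s\}}I_\tau .
\end{equation}

\emph{Lower bound.} Fix $\delta>0$. Move $\nu_s$ slightly along the segment
towards a global minimizer. We obtain $\nu$ with $I_\tau(\nu)<I_\tau(\nu_s)$,
hence with $s<T(\nu)<s+\delta$. Let $U$ be a neighbourhood of $\nu$ whose
closure lies in $\{s<T<s+\delta\}$, and let
\[
  \mathcal Y=\{y\in K^n;\ L(y)\in U,\ G_z(y)\le\delta n\}.
\]
The condition on the gap removes a mass at most $(\kappa|K|)^ne^{-k\delta n}$.
So $\kappa^n\int_{\mathcal Y}e^{-kG_z}dy\ge e^{-nI_\tau(\nu_s)}$ for large $n$.

For $y\in\mathcal Y$ and $0\le\lambda\le1$, put $y^\lambda=z+\lambda(y-z)\in K^n$
and $b_y(\lambda)=\Tc(\mu_n,L(y^\lambda))$. By convexity
$G_z(y^\lambda)\le G_z(y)$. The function $b_y$ is $C$-Lipschitz, $b_y(1)-s$ is
bounded away from $0$, and
\[
  b_y(\lambda)\le\frac{\lambda^2}{2n}\sum_i|y_i-z_i|^2\le\lambda^2(s+2\delta).
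\]
Put $\lambda_*=\sqrt{s/(s+2\delta)}$. The set of $\lambda\in[\lambda_*,1]$ with
$s\le b_y(\lambda)\le s+1/(kn)$ then has measure at least $1/(Ckn)$. For each
$\lambda\in[\lambda_*,1]$, the change of variables $y\mapsto y^\lambda$ gives
\[
  \P(\mathcal E_n)\ge e^{-kns-1}\lambda_*^{dn}\,\kappa^n\int_{\mathcal Y}
  \1_{\{s\le b_y(\lambda)\le s+1/(kn)\}}\,e^{-kG_z(y)}\,dy .
\]
Integrate over $\lambda$ and use $\log k=o(n)$. We get
\[
  \liminf_n\Big[\frac1n\log\P(\mathcal E_n)+ks\Big]
  \ge-I_\tau(\nu_s)+d\log\lambda_* .
\]
Let $\delta\to0$. Together with \eqref{eq-tail} for $B=\PK$, this proves the
expansion. The conditional convergence follows from \eqref{eq-tail} for closed
sets $B$ that do not contain $\nu_s$.
\end{proof}

\begin{remark}
If $\tau\in\{0,\infty\}$, then $\nu_s$ minimizes the entropy on a Wasserstein
ball. The Lagrange multiplier rule for this convex problem shows that $\nu_s$
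minimizes $\Ent+\lambda T$ on $\PK$ for some $\lambda>0$. This is one step of
the scheme of \cite{JKO}, with time step $1/\lambda$.
\end{remark}

\section{Two inequalities for convex functions}\label{sec-convex}

The first inequality was used in Lemma \ref{lem-bounds}. It is an equality for
$\phi=q$, and its sharp constant is what gives $\psi(0+)=0$.

\begin{lemma}\label{lem-PL}
Let $\phi:\Rd\to(-\infty,\infty]$ be Borel, bounded below and not identically
infinite. For every Borel set $W$,
\[
  \kappa\iint_{(z+y)/2\in W}e^{-k[\phi(z)+\phi^*(y)-\la z,y\ra]}\,dz\,dy\le|W| .
\]
\end{lemma}

\begin{proof}
Write $z=u+s$ and $y=u-s$, so that $dz\,dy=2^d\,du\,ds$. Fix $u$ and put
\[
  F_1(s)=\exp\big(-k[2\phi(u+s)-2\la u,s\ra+|s|^2-|u|^2]\big).
\]
Define $F_2$ in the same way with $\phi^*$. The integrand is
$\sqrt{F_1(s)F_2(-s)}$. Young's inequality gives
$\sqrt{F_1(s)F_2(s')}\le e^{-2k|(s+s')/2|^2}$ for all $s,s'$. By the
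Cauchy--Schwarz inequality and then the Pr\'ekopa--Leindler inequality
\cite{Gar02},
\[
  \int\sqrt{F_1(s)F_2(-s)}\,ds\le\Big(\int F_1\int F_2\Big)^{1/2}
  \le\int e^{-2k|s|^2}ds=\frac1{2^d\kappa}.
\]
Integrate over $u\in W$.
\end{proof}

The second is a classical maximal function estimate, which was used in Lemma
\ref{lem-single}.

\begin{lemma}\label{lem-max}
Let $v:\Rd\to\mathbb R$ be convex. There is a function $\Theta\ge1$ with
$\int_K\Theta^{1/2}dy<\infty$ such that, for almost every $y\in K$ and all $y'$
with $|y'-y|\le1$,
\[
  v(y')-v(y)-\la\nabla v(y),y'-y\ra\le\Theta(y)\,|y'-y|^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the Laplacian of $v$, restricted to the points within distance
$2$ of $K$. It is a finite positive measure. Its Hardy--Littlewood maximal
function $\mathcal M$ satisfies $|\{\mathcal M>s\}|\le C/s$, so
$\mathcal M^{1/2}$ is integrable on $K$. Let $v$ be differentiable at $y\in K$,
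and let $w(y')$ be the left side of the inequality. Then $w$ is convex and
nonnegative, and $w(y)=0$. By Green's formula, its average on the sphere of
centre $y$ and radius $s\le2$ is
\[
  \frac1d\int_0^sr\,\frac{\lambda(B(y,r))}{|B(y,r)|}\,dr
  \le\frac{s^2}2\,\mathcal M(y).
\]
Let $|y'-y|=s\le1$. Then $w(y')$ is at most the average of $w$ on $B(y',s)$,
hence at most $2^d$ times its average on $B(y,2s)$. So we can take
$\Theta=1+2^{d+1}\mathcal M$.
\end{proof}

\end{document}
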